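\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,times}

\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\irr}{\operatorname{irr}_{r,t}}
\newcommand{\supp}{\operatorname{supp}}

\title{Maximal Spread of Independent, Identically Distributed Opinions:\\
a Phase Transition at the First Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We study the maximum of $\E|X-Y|^r$ over coherent opinions that are independent and identically distributed. This is the limiting form of the problem of maximising $\sum|\deg u-\deg v|^r$ over graphs of a given order. For $0<r<1$ we show that the extremal graphs are the antiregular ones, which answers two questions of Knor, \v{S}krekovski, Filipovski and Dimitrov. The uniform law is extremal if and only if $r\le1$. As $r\downarrow1$, we construct laws that beat it by an amount asymptotic to $1.0002\ldots\cdot(r-1)4^{-1/(r-1)}$, and we prove that this is optimal. In the same limit, the number of atoms of every maximiser is asymptotic to $0.2617\ldots\cdot2^{1/(r-1)}$, and their locations follow the arcsine law. Both constants are given in closed form.
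\end{abstract}

\section{Introduction}
\subsection{Background and contributions}

How much can two experts disagree if they are informed independently and equally well? As in \cite{BP}, a pair $(X,Y)$ is called coherent if
$$X=\PP(A|\mathcal G),\qquad Y=\PP(A|\mathcal H)$$
for some event $A$ and some $\sigma$-fields $\mathcal G,\mathcal H$. Let $\mathcal C$ be the class of coherent pairs and $\mathcal{C_I}$ the subclass of independent ones. Cichomski \cite{C} proved the following.

\begin{theo}[\cite{C}]\label{old}
For $0<r\le2$,
$$\sup_{(X,Y)\in\mathcal C}\E|X-Y|^r=\sup_{(X,Y)\in\mathcal{C_I}}\E|X-Y|^r=2^{-r}.$$
\end{theo}

\noindent The same paper translates $\mathcal{C_I}$ into bipartite graphs and Ferrers diagrams. It also raises a companion problem, that of maximising the total irregularity
$$\irr(G)=\frac12\sum_{u,v\in V(G)}|\deg u-\deg v|^r$$
over simple graphs with $n$ vertices.

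The bound $2^{-r}$ is attained when one expert knows everything and the other nothing. Simple graphs correspond instead to experts whose opinions have the same law. Let $\mathcal D$ be the set of laws $\mu$ on $[0,1]$ such that $\mu\otimes\mu$ is the law of a coherent pair, and put
$$J_r(\mu)=\iint|x-y|^r\,d\mu(x)\,d\mu(y),\qquad \Lambda(r)=\sup_{\mu\in\mathcal D}J_r(\mu).$$
By Proposition \ref{graphs} below, $\max\irr\sim\frac12\Lambda(r)n^{r+2}$. Thus $\Lambda(r)$ tells us how far Theorem \ref{old} can be improved for equally informed experts, or for graphs. The uniform law $\lambda$ belongs to $\mathcal D$, and
$$J_r(\lambda)=\frac2{(r+1)(r+2)}.$$

Later work on coherent pairs has given the sharp bound on $\PP(|X-Y|\ge\delta)$ in $\mathcal{C_I}$ for $\delta>\frac12$ \cite{CP}, and the sharp moment bounds in $\mathcal C$ when $\PP(A)=\frac12$ \cite{K}. The latter paper also finds quadratic objectives whose maximisers have arbitrarily large finite support. These results do not determine $\Lambda(r)$ for $r<2$.

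The graph problem has been solved for $r=1$ \cite{ABD} and for $r=2$ \cite{Bell,FDKS}. A graph is \emph{antiregular} if exactly one pair of its vertices have equal degrees. There are two such graphs of each order $n\ge2$, and they are complementary \cite{BC}. Knor, \v{S}krekovski, Filipovski and Dimitrov \cite{KSFD} showed that they are the maximisers when $n\ge4$ and
$$0<r\le\log_{n-2}\frac{n^2-n-2}{n^2-n-4}\sim\frac2{n^2\log n}.$$
They asked whether this remains true for $r=1/n$ and for constant $r\in(0,1)$ \cite[Problems 5 and 6]{KSFD}. Our first result answers both questions and locates the threshold.

\begin{theo}\label{anti}
(a) For $n\ge3$ and $0<r<1$, the graphs of order $n$ maximising $\irr$ are exactly the antiregular ones.

\noindent(b) For $r>0$, we have $\Lambda(r)=\frac2{(r+1)(r+2)}$ if and only if $r\le1$.
\end{theo}

\noindent Our main results describe what happens just above the threshold. Let $\mathsf A=1.28242\ldots$ be the Glaisher--Kinkelin constant.

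\begin{theo}\label{value}
As $r\downarrow1$,
$$\Lambda(r)-\frac2{(r+1)(r+2)}\ \sim\ \frac{\mathsf A^{24}}{144\,e}\,(r-1)\,4^{-1/(r-1)}.$$
\end{theo}

\begin{theo}\label{atoms}
For $1<r<2$ the supremum $\Lambda(r)$ is attained, and every maximiser has finite support. Choose any maximiser for each $r$, and let $N_r$ be the number of its atoms. As $r\downarrow1$,
$$N_r\ \sim\ \frac{\pi\sqrt e}{\mathsf A^{12}}\;2^{1/(r-1)},$$
and the law giving weight $1/N_r$ to each atom converges weakly to $\dfrac{dx}{\pi\sqrt{x(1-x)}}$.
\end{theo}

\noindent So the uniform law loses its optimality by a margin that no expansion in powers of $r-1$ can detect, and the laws that replace it need exponentially many values. We do not compute $\Lambda(r)$ at any individual $r>1$.

Several of our tools have well-known sources. The upper bound uses the linear programming method of Cohn and Kumar \cite{CK}, which was applied to measures on the line in \cite{Ed}. Its auxiliary function is a superposition of simpler ones, in the manner of Carneiro and Vaaler \cite{CV}, and we localise with the IMS formula \cite{CFKS}. Restricting the support of an extremal measure by second variations is familiar for interaction energies \cite{BCLR}. Related crystallisation theorems on the line \cite{SS,DPPS} concern equal point masses at a prescribed density. In our problem the masses and their number are free, and even discreteness has to be proved.

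\subsection{Conjugate distributions}

This subsection adapts to equal laws the continuous form of conjugate partitions, which comes from \cite{L,C,HST}.

Let $\mu$ be a law on $[0,1]$ with distribution function $F$. Its \emph{path} is the monotone curve
$$\Pi=\{(x,y)\in[0,1]^2:\ F(x-)\le y\le F(x)\}$$
from $(0,0)$ to $(1,1)$. Every such curve is the path of a unique law. We parametrise $\Pi$ as $(x(s),y(s))$, where $s=(x+y)/2\in[0,1]$. For continuous $\varphi$,
\begin{equation}\label{param}
\int\varphi\,d\mu=\int_\Pi\varphi(x)\,dy=2\int_0^1\varphi(x(s))\,ds-\int_0^1\varphi(x)\,dx.
\end{equation}
Below, $U$ and $V$ are independent and uniform on $[0,1]$.

\begin{defi}
The conjugate $\mu^*$ is the law of $1-F(U)$. Its path is the image of $\Pi$ under the reflection $(x,y)\mapsto(1-y,1-x)$. We call $\mu$ self-conjugate if $\mu^*=\mu$. We write $\mu\preceq\nu$ if $\int\varphi\,d\mu\le\int\varphi\,d\nu$ for all continuous convex $\varphi$.
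\end{defi}

\begin{prop}\label{conj}
(a) The self-conjugate laws form a weakly compact subset of $\mathcal D$.

\noindent(b) For every $\mu\in\mathcal D$ there is a self-conjugate $\bar\mu$ with $\mu\preceq\bar\mu$.

\noindent(c) Let $r>1$. If $\mu\preceq\nu$ and $\mu\ne\nu$, then $J_r(\mu)<J_r(\nu)$. Hence $\Lambda(r)$ is attained, and all maximisers are self-conjugate.
\end{prop}

\begin{proof}
(a) If $\mu^*=\mu$, the Ferrers diagram $A=\{(u,v)\in[0,1]^2:v<1-F(u)\}$ is symmetric up to a null set. Its conditional probabilities given $U$ and given $V$ are $1-F(U)$ and $1-F(V)$, so $\mu\in\mathcal D$. Compactness follows from (\ref{param}) and the Arzel\`a--Ascoli theorem, since $x(s)$ and $y(s)$ are $2$-Lipschitz.

(b) Let $(X,Y)$ be coherent with law $\mu\otimes\mu$. Put $B=\{X>t\}$ and $b=\PP(B)$. By independence $\PP(A\cap B|Y)\le\min(Y,b)$, so
$$\E(X-t)_+=\PP(A\cap B)-tb\le\int_0^b(1-F(u)-t)\,du\le\E(1-F(U)-t)_+.$$
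The means of $\mu$ and $\mu^*$ agree, so $\mu\preceq\mu^*$.

The path of $\mu^*$ is $(x^*(s),y^*(s))=(1-y(1-s),1-x(1-s))$. By (\ref{param}) and the Hardy--Littlewood--P\'olya criterion, $\mu\preceq\mu^*$ is equivalent to $\int_t^1x\,ds\le\int_t^1x^*\,ds$ for all $t$, with equality at $t=0$. These relations persist when $x^*$ is replaced by $(x+x^*)/2$. So we may take for $\bar\mu$ the law with path $\frac12(x+x^*,y+y^*)$, which is self-conjugate.

(c) The function $x\mapsto\int|x-y|^rd\mu(y)$ is strictly convex. Hence
$$J_r(\mu)<\iint|x-y|^r\,d\nu(x)\,d\mu(y)\le J_r(\nu).$$
The rest follows from (a), (b) and the weak continuity of $J_r$.
\end{proof}

\section{Reduction to simple graphs}

In this section we identify $\Lambda(r)$ with the limit of the graph problem, and we solve that problem for $r\le1$.

\subsection{Passing between graphs and laws}

For a graph $G$ of order $n$, let $\mu_G$ be the law of $\deg(v)/n$ for a uniformly chosen vertex $v$. Then $J_r(\mu_G)=2n^{-r-2}\irr(G)$.

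\begin{prop}\label{graphs}
We have $\mu_G\in\mathcal D$, and $\lim_{n\to\infty}\max_{|V(G)|=n}J_r(\mu_G)=\Lambda(r)$ for every $r>0$.
\end{prop}

\begin{proof}
Choose two vertices independently and uniformly, show one to each expert, and let $A$ be the event that they are adjacent. This proves $\mu_G\in\mathcal D$.

Conversely, let $(X,Y)$ be coherent with law $\mu\otimes\mu$, and let $\phi(x,y)$ be the symmetrisation of $\PP(A|X=x,Y=y)$. Then $\int\phi(x,y)\,d\mu(y)=x$ for $\mu$-almost every $x$. Sample $X_1,\dots,X_n$ independently from $\mu$, and join distinct $i,j$ independently with probability $\phi(X_i,X_j)$. In the resulting graph $\E(\deg(i)/n-X_i)^2=O(1/n)$, so $\E J_r(\mu_G)\to J_r(\mu)$.
\end{proof}

\subsection{Solution of the graph problem for $r\le1$}

Let $G_0$ be the antiregular graph on $\{1,\dots,n\}$ in which distinct $i,j$ are adjacent when $i+j>n$. Its degrees are $1,\dots,n-1$, with $m=\lfloor n/2\rfloor$ repeated. Summing over all ordered pairs of vertices, put
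$$\Phi_k(G)=\sum_{u,v}\big(k-|\deg u-\deg v|\big)_+ .$$
The unweighted number of pairs with $|\deg u-\deg v|<k$ was recently minimised by Onishchenko \cite{O}, with extremal graphs that depend on $k$. With our weights, one graph is extremal for every $k$. The proof includes a count of edges between vertices of low and high degree, in the spirit of \cite{ECRS,CP}.

\begin{lemma}\label{window}
For every graph $G$ of order $n$ and $1\le k\le n-1$, we have $\Phi_k(G)\ge\Phi_k(G_0)$.
\end{lemma}

\begin{proof}
Let $I$ run over the $n+k-1$ windows of $k$ consecutive integers that meet $\{0,\dots,n-1\}$. Let $z_I$ be the number of vertices with degree in $I$. Then $\sum z_I=kn$ and $\sum z_I^2=\Phi_k(G)$. It therefore suffices to show that $G_0$ minimises $\sum_IT(z_I)$, where
$$T(z)=\tfrac12(k-z)(k+1-z).$$
For integers $z\ge0$ we have $T(z)\ge\sum_{t=1}^k(t-z)_+\ge0$, and the first inequality is an equality when $z\le k+1$.

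The first $k$ windows are distinct from the last $k$. Their counts are, respectively,
$$L_j=\#\{v:\deg v<j\},\qquad L'_j=\#\{v:n-1-\deg v<j\},\qquad1\le j\le k.$$
Dropping nonnegative terms, we get
\begin{equation}\label{drop}
\sum_IT(z_I)\ge\sum_{t=1}^k\Sigma_t,\qquad \Sigma_t=\sum_{j=1}^t\big[(t-L_j)_++(t-L'_j)_+\big].
\end{equation}
Order the vertices by increasing degree, and let $V_t$ and $V'_t$ consist of the first $t$ and the last $t$ of them. Then
\begin{equation}\label{edges}
\Sigma_t=\sum_{u\in V_t}\min(\deg u,t)+\sum_{v\in V'_t}\min(n-1-\deg v,t)\ \ge\ t^2-(2t-n)_+ .
\end{equation}
Indeed, the first sum is at least the number of adjacent pairs in $V_t\times V'_t$. The second is at least the number of nonadjacent pairs of distinct vertices in that set.

For $G_0$ we have $L_j=j-\mathbf 1_{j\le m}$ and $L'_j=j+\mathbf 1_{j\ge n-m}$, and every other window has count $k$ or $k+1$. So (\ref{drop}) is an equality. So is (\ref{edges}), because
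$$\Sigma_t=2\binom t2+\min(t,m)-(t-n+m)_+=t^2-(2t-n)_+ .\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{anti}]
Let $0<r\le1$. Put $a_k=k^r-(k-1)^r$ for $1\le k<n$, and $a_n=0$. For integers $0\le d<n$ we have $d^r=\sum_{k<n}(a_k-a_{k+1})\min(d,k)$. Hence
$$2\irr(G)=\sum_{k=1}^{n-1}(a_k-a_{k+1})\big(kn^2-\Phi_k(G)\big).$$
The coefficients are nonnegative, so $G_0$ is a maximiser, and so is its complement. If $r<1$, then $a_1>a_2$, and every maximiser has $\Phi_1(G)=\Phi_1(G_0)=n+2$. This says that $G$ is antiregular, proving (a).

Since $\mu_{G_0}\to\lambda$, Proposition \ref{graphs} gives $\Lambda(r)=J_r(\lambda)$ for $r\le1$. For $r\ge2$, take the self-conjugate law $(1-t)\delta_0+t\delta_t$ with $t=\frac{r+1}{r+2}$. It gives
$$\Lambda(r)\ge2t^{r+1}(1-t)>\frac2{e(r+2)}>J_r(\lambda).$$
For $1<r<2$, Proposition \ref{finite} below, whose proof does not use this theorem, shows that $\lambda$ is not a maximiser.
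\end{proof}

\section{Ferrers diagrams and a lower bound}

In this section we construct the laws that beat the uniform one. From now on $r=1+\eps$ with $0<\eps<1$. Unless stated otherwise, limits and the symbol $o(\cdot)$ refer to $\eps\to0$ with all other parameters fixed.

\subsection{An identity for self-conjugate laws}

Set
$$K(x)=|x|^{\eps-1},\qquad\sigma(x)=\sqrt{x(1-x)},\qquad w(x)=\frac{x^\eps+(1-x)^\eps}2 .$$
On $[0,1]$ we have $w\le1$, and $(w-1)/\eps$ decreases to $\log\sigma$ as $\eps\downarrow0$. Define $\kappa$ by
\begin{equation}\label{kappa}
\sum_{j\in\mathbb Z\setminus\{0\}}\frac{\log(2\pi|j|)-\kappa}{4\pi^2j^2}=\frac1{24}.
\end{equation}
Thus $\kappa=\log2\pi-\zeta'(2)/\zeta(2)-\frac12$. By Glaisher's formula this equals $12\log\mathsf A-\gamma-\frac12$, where $\gamma$ is Euler's constant. The length scale of the problem is
\begin{equation}\label{h}
h=e^\kappa\Big(2\Gamma(1+\eps)\cos\frac{\pi\eps}2\Big)^{-1/\eps}\ \sim\ \mathsf A^{12}e^{-1/2}\,2^{-1/\eps}.
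\end{equation}
We write $\hat u(\omega)=\int u(x)e^{-ix\omega}dx$, so that $\hat K(\omega)=2\Gamma(\eps)\cos(\pi\eps/2)|\omega|^{-\eps}$. For bounded, compactly supported, real $u$, put
\begin{equation}\label{Q}
Q(u)=\frac1\eps\int u^2-\iint K(x-y)u(x)u(y)\,dx\,dy=\frac1{2\pi}\int q_\eps(h\omega)|\hat u(\omega)|^2d\omega,
\end{equation}
where
$$q_\eps(\omega)=\frac{1-(e^{-\kappa}|\omega|)^{-\eps}}\eps .$$
As $\eps\downarrow0$, the function $q_\eps$ increases to $\log|\omega|-\kappa$, locally uniformly away from $0$.

\begin{defi}
For a law $\mu$ on $[0,1]$, let $D(x)=F(x)-x$ on $[0,1]$ and $D=0$ elsewhere, so that $dD=\mu-\lambda$. Put
$$\Delta(\mu)=\frac{J_r(\mu)-J_r(\lambda)}{r\eps}.$$
\end{defi}

\begin{lemma}\label{identity}
If $\mu$ is self-conjugate, then
$$\Delta(\mu)=Q(D)+\int_0^1\beta D^2,\qquad\text{where}\quad\beta(x)=2\int_0^1(1-t)\,\frac{w(x+tD(x))-1}\eps\,dt\le0 .$$
\end{lemma}

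\begin{proof}
Let $W(x)=\int_0^1|x-y|^rdy$. On $[0,1]$ we have $W''=2rw$ and $W(1-x)=W(x)$. Expanding $\mu=\lambda+dD$ and integrating by parts in both variables,
$$J_r(\mu)-J_r(\lambda)=2\int W\,dD-r\eps\iint K(x-y)D(x)D(y)\,dx\,dy.$$
We compute $\int W\,dD$ in two ways. Integration by parts gives $-\int_0^1W'D$. The equality $\mu=\mu^*$ gives $\int_0^1[W(F(x))-W(x)]\,dx$. Adding the two and using Taylor's formula,
$$2\int W\,dD=\int_0^1\big[W(x+D)-W(x)-W'(x)D\big]dx=r\int_0^1(1+\eps\beta)D^2.\qedhere$$
\end{proof}

\subsection{The example}

Fix $p\in\mathbb Z_+$ and split $[0,1]$ into $2p$ equal intervals $I_i$. Let $\tau_i$ be the value of $\sigma$ at the midpoint of $I_i$. Split $I_i$ into $\lceil|I_i|/(h\tau_i)\rceil$ equal cells, of length $\ell_i\sim h\tau_i$. Define $\mu$ as follows:
\begin{itemize}
\item each cell in $[0,\frac12]$ contributes a mass equal to its length, placed at its midpoint;
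\item each cell in $[\frac12,1]$ contributes half of its length at each of its endpoints.
\end{itemize}
The reflection of the path exchanges these two patterns, so $\mu$ is self-conjugate.

\begin{prop}\label{lower}
We have $\displaystyle\liminf_{\eps\to0}\frac{\Lambda(r)-J_r(\lambda)}{r\eps h^2}\ge\frac1{144}$.
\end{prop}

\begin{proof}
We apply Lemma \ref{identity} to the example. Inside $I_i$, the function $D$ is a translate of $\ell_i\phi(x/\ell_i)$, where $\phi(t)=\frac12-\{t\}$. The Fourier coefficients of $\phi$ have modulus $1/(2\pi|j|)$ for $j\ne0$, and $\phi$ has mean zero.

By (\ref{Q}), $h^{-2}Q(D)=\int q_\eps\,d\nu_\eps$, where $\nu_\eps$ has density $|\hat D(\omega/h)|^2/(2\pi h^3)$. For fixed $t$, the Fourier transform of $\nu_\eps$ at $t$ is
$$h^{-2}\int D(x)D(x+ht)\,dx\ \longrightarrow\ \sum_i|I_i|\tau_i^2\int_0^1\phi(u)\phi(u+t/\tau_i)\,du .$$
By L\'evy's continuity theorem, $\nu_\eps$ converges weakly to
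$$\nu=\sum_i|I_i|\tau_i^2\sum_{j\ne0}\frac{\delta_{2\pi j/\tau_i}}{4\pi^2j^2}.$$

Low frequencies need a separate estimate. Since $D$ has mean zero on each cell, one cell contributes $O(|\omega|\ell_i^3)$ to $\hat D(\omega)$. Summing over the cells of $I_i$ multiplies this by a geometric sum, which is $O(1/|\ell_i\omega|)$ for $|\omega|\le1/h$. So $\hat D=O(h^2)$ in this range, and $\nu_\eps$ has density $O(h)$ on $[-1,1]$. Hence $\int_{-1}^1|q_\eps|\,d\nu_\eps\to0$.

Outside $[-1,1]$ the functions $q_\eps$ are uniformly bounded below and converge locally uniformly. Also $\nu([-1,1])=0$. With (\ref{kappa}), this gives
\begin{equation}\label{lowQ}
\liminf h^{-2}Q(D)\ge\int(\log|\omega|-\kappa)\,d\nu=\sum_i|I_i|\tau_i^2\Big(\frac1{24}-\frac{\log\tau_i}{12}\Big).
\end{equation}

Next, $\beta(x)\ge2\int_0^1(1-t)\log\sigma(x+tD(x))\,dt$. Since $x+tD(x)=(1-t)x+tF(x)$, concavity gives $1\ge\sigma(x+tD(x))\ge(1-t)\sigma(x)$. By dominated convergence, this lower bound for $\beta$ tends to $\log\sigma$ in $L^1$. The functions $D^2/h^2$ are uniformly bounded and tend weakly to $\tau_i^2/12$ on $I_i$. Together with (\ref{lowQ}), we obtain
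$$\liminf h^{-2}\Delta(\mu)\ge\sum_i\tau_i^2\int_{I_i}\Big(\frac1{24}+\frac1{12}\log\frac{\sigma(x)}{\tau_i}\Big)dx .$$
As $p\to\infty$, the right-hand side tends to $\frac1{24}\int_0^1\sigma^2=\frac1{144}$.
\end{proof}

\section{A matching upper bound}

In this section we show that the example is asymptotically optimal. We keep the remainder terms, because they will determine the number of atoms.

\subsection{An auxiliary function}

Write $S(\omega)=(2-2\cos\omega)/\omega^2=|\widehat{\mathbf 1_{[0,1]}}(\omega)|^2$.

\begin{lemma}\label{magic}
There are a continuous even function $f$ and a constant $c_0>0$ such that
\begin{enumerate}
\item $f(x)>0$ for $0<|x|<1$, and $f(x)=0$ otherwise;
\item $\int f=\frac1{24}$, and $\hat f$ is integrable;
\item $R(\omega):=-\omega^2\hat f(\omega)-\log|\omega|+\kappa\ \ge\ c_0S(\omega)$ for all $\omega\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t=t(x)=(1-|x|)_+$. For $a>0$ put $C_a=2\cosh a-2$ and
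$$\psi_a(x)=(\sinh a-a)t^3-\sinh(at)+at=\sum_{j\ge2}\frac{a^{2j+1}}{(2j+1)!}\,(t^3-t^{2j+1}).$$
Define
$$f(x)=\int_0^\infty\frac{\psi_a(x)}{a^2C_a}\,da .$$
Since $0\le\psi_a\le\sinh a-a-a^3/6$, the integral is dominated. So $f$ is continuous and satisfies 1.

We have $\int\psi_a=\frac12(\sinh a+a)-C_a/a$, and therefore
$$\int f=\int_0^\infty\Big(\frac{\sinh a+a}{2a^2C_a}-\frac1{a^3}\Big)da=\Big[\frac1{2a^2}-\frac{\coth(a/2)}{4a}\Big]_0^\infty=\frac1{24}.$$

By differentiating twice in the sense of distributions, one finds that the Fourier transforms of $t$, $t^3$ and $\sinh(at)$ are
$$S,\qquad\frac{6(1-S)}{\omega^2},\qquad\frac{a(C_a+\omega^2S)}{a^2+\omega^2}.$$
Consequently, for $\omega\neq0$,
\begin{align*}
-\omega^2\hat f(\omega)={}&\int_0^\infty\Big[\frac{\omega^2}{a(a^2+\omega^2)}-\frac{6(\sinh a-a)}{a^2C_a}\Big]da\\
&+S(\omega)\int_0^\infty\Big[6(\sinh a-a)-\frac{a^3\omega^2}{a^2+\omega^2}\Big]\frac{da}{a^2C_a}.
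\end{align*}
Both integrals converge. Subtracting from the first its value at $\omega=1$ shows that it equals $\log|\omega|-\kappa'$ for some constant $\kappa'$. The second decreases in $|\omega|$ and is at least
$$c_0=\int_0^\infty\frac{6(\sinh a-a)-a^3}{a^2C_a}\,da>0.$$
In particular $\hat f(\omega)=O(\omega^{-2}\log|\omega|)$ at infinity, which completes 2.

It remains to identify $\kappa'$. The function $f$ vanishes on $\mathbb Z$, and $S$ vanishes on $2\pi\mathbb Z\setminus\{0\}$. Poisson summation gives
$$0=\sum_j\hat f(2\pi j)=\frac1{24}-\sum_{j\ne0}\frac{\log(2\pi|j|)-\kappa'}{4\pi^2j^2}.$$
By (\ref{kappa}), $\kappa'=\kappa$, and 3 follows.
\end{proof}

\noindent For $\ell>0$ put
$$f_\ell(x)=\ell f(x/\ell),\qquad\mathcal R_\ell(u)=\frac1{2\pi}\int R(\ell\omega)|\hat u(\omega)|^2d\omega\ge0 .$$
Note that $\int f_\ell=\ell^2/24$.

\begin{coro}\label{key}
For every compactly supported real $u$ of bounded variation and every $\ell>0$,
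$$Q(u)+\log(\ell/h)\,\|u\|_2^2+\mathcal R_\ell(u)\ \le\ -\iint f_\ell(x-y)\,du(x)\,du(y).$$
\end{coro}

\begin{proof}
We have $q_\eps(h\omega)+\log(\ell/h)\le\log|\ell\omega|-\kappa=-\omega^2\widehat{f_\ell}(\omega)-R(\ell\omega)$. Multiply by $|\hat u(\omega)|^2/2\pi$ and integrate.
\end{proof}

\subsection{Localisation}

For the rest of the paper, $\mu=\mu_\eps$ is an arbitrary maximiser of $J_r$ in $\mathcal D$. It is self-conjugate by Proposition \ref{conj}.

\begin{lemma}\label{apriori}
We have $\|D\|_\infty\to0$. The functions $D/h$ are bounded in $L^2$ and tend weakly to $0$.
\end{lemma}

\begin{proof}
By Lemma \ref{identity}, $Q(D)\ge\Delta(\mu)\ge0$. Apply Corollary \ref{key} with $\ell=eh$. Since $f\ge0$,
$$\|D\|_2^2+\mathcal R_{eh}(D)\le2\iint f_{eh}(x-y)\,d\mu(x)\,d\lambda(y)\le\frac{e^2h^2}{12}.$$
So $D/h$ is bounded in $L^2$. Since $R(\omega)\to\infty$ as $\omega\to0$, we also have $\hat D/h\to0$ in $L^2$ on every bounded interval. This gives weak convergence. Finally, $D(x)+x$ is nondecreasing on $\R$, so $\|D\|_\infty^3\le3\|D\|_2^2\to0$.
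\end{proof}

Fix an integer $p\ge3$. Choose smooth functions $\chi_1,\dots,\chi_p\ge0$, with $\chi_i$ supported within distance $p^{-2}$ of $[\frac{i-1}p,\frac ip]$, such that $\sum\chi_i^2\le1$ with equality on $[0,1]$. Then $\chi_i=1$ on
$$Z_i=\Big[\frac{i-1}p+\frac1{p^2},\ \frac ip-\frac1{p^2}\Big].$$
From here on, set
$$\sigma_i=\frac1p+\max_{[0,1]\cap\supp\chi_i}\sigma\ \le1,\qquad\ell_i=h\sigma_i,$$
$$P_i=\iint_{Z_i\times Z_i}f_{\ell_i}(x-y)\,d\mu(x)\,d\mu(y),\qquad R_i=\mathcal R_{\ell_i}(\chi_iD).$$

\begin{prop}\label{upper}
We have
$$\Delta(\mu)+\sum_i(P_i+R_i)\le\frac{h^2}{24}\sum_i\sigma_i^2\int\chi_i^2+o(h^2).$$
\end{prop}

\begin{proof}
The first formula in (\ref{Q}) gives
$$Q(D)-\sum_iQ(\chi_iD)=-\frac12\iint K(x-y)\sum_i(\chi_i(x)-\chi_i(y))^2\,D(x)D(y)\,dx\,dy .$$
The kernel on the right converges uniformly on $[0,1]^2$ to a continuous kernel, which defines a compact operator on $L^2$. By Lemma \ref{apriori}, the right-hand side is $o(h^2)$.

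The continuous functions $(w-1)/\eps$ decrease to $\log\sigma$. By compactness, for small $\eps$ they are below $\log\sigma_i$ on a fixed neighbourhood of $\supp\chi_i$ in $[0,1]$. Since $\|D\|_\infty\to0$, we get $\beta\le\log\sigma_i$ on $[0,1]\cap\supp\chi_i$. By Lemma \ref{identity},
\begin{equation}\label{split}
\Delta(\mu)\le\sum_i\big[Q(\chi_iD)+\log\sigma_i\,\|\chi_iD\|_2^2\big]+o(h^2).
\end{equation}

Let $\tilde\mu$ be $\mu$ plus Lebesgue measure on $\R\setminus[0,1]$. Then $d(\chi_iD)=\chi_i\,d\tilde\mu-g_i\,dx$, where $g_i=\chi_i-\chi_i'D$. By Corollary \ref{key} and $f\ge0$, the $i$-th bracket in (\ref{split}) is at most
$$-R_i-P_i+2\int(f_{\ell_i}*g_i)\chi_i\,d\tilde\mu-\int(f_{\ell_i}*g_i)g_i\,dx .$$
Both $g_i$ and $24\ell_i^{-2}f_{\ell_i}*g_i$ converge uniformly to $\chi_i$, and $\int\chi_i^2\,d\tilde\mu\to\int\chi_i^2\,dx$. So the last two terms add up to $\frac{\ell_i^2}{24}\int\chi_i^2+o(h^2)$.
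\end{proof}

\begin{proof}[Proof of Theorem \ref{value}]
The terms $P_i$ and $R_i$ are nonnegative, and $\sum_i\sigma_i^2\int\chi_i^2\to\int_0^1\sigma^2=\frac16$ as $p\to\infty$. Propositions \ref{lower} and \ref{upper} give $\Delta(\mu)\sim h^2/144$. Now use (\ref{h}).
\end{proof}

\noindent Substituting $\Delta(\mu)\sim h^2/144$ back into Proposition \ref{upper} gives the following.

\begin{coro}\label{defect}
The numbers $\eta_p=\limsup_{\eps\to0}h^{-2}\sum_i(P_i+R_i)$ tend to $0$ as $p\to\infty$.
\end{coro}

\section{The number of steps of an extremal diagram}

In this section we prove Theorem \ref{atoms}. A second variation shows that the path of $\mu$ is a finite staircase with $O(1/h)$ steps. Corollary \ref{defect} then fixes the constant.

\subsection{Finite support}

Let $(c,1-c)$ be the point of $\Pi$ with parameter $s=\frac12$.

\begin{prop}\label{finite}
Let $0<\eps<1$. Every $x_0\in\supp\mu\setminus\{0,c,1\}$ is an atom of mass $m\ge m_0:=(\eps/8)^{1/\eps}$. In particular $\supp\mu$ is finite. Moreover, the interval $E=\{x:1-F(x)=x_0\}$ has length $m$, and
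\begin{equation}\label{second}
\int_{y\ne x_0}K(x_0-y)\,d\mu(y)\le2\int_EK(x_0-y)\,dy+\frac{2m^\eps}\eps .
\end{equation}
\end{prop}

\begin{proof}
Let $I\subset(0,1)$ be an open interval containing $x_0$, at distance at least $d=|x_0-c|/2$ from $c$. Take $v\in C_c^\infty(I)$ with $0\le v\le1$ and $v(x_0)=1$, and put $T_t(x)=x+tv(x)$. For small $|t|$, the map
$$(x,y)\mapsto\big(T_t(x),\,1-T_t(1-y)\big)$$
is increasing in each coordinate and commutes with the reflection. It therefore carries $\Pi$ to the path of a self-conjugate law $\mu^t$.

Put $u=v(1-F)$. We have $1-F(x)\ge c$ for $x<c$, and $1-F(x)\le c$ for $x>c$. So $u$ vanishes on the side of $c$ that contains $I$, and $\mu^t=(T_t)_*\mu-t\,du$. Hence
\begin{align*}
J_r(\mu^t)={}&\iint|T_t(x)-T_t(y)|^r\,d\mu(x)\,d\mu(y)-2t\iint|T_t(x)-y|^r\,d\mu(x)\,du(y)\\
&+t^2\iint|x-y|^r\,du(x)\,du(y).
\end{align*}
This is smooth near $t=0$, because $v$ is Lipschitz and the supports of $u$ and $v$ are at distance at least $d$. By maximality, the coefficient of $t^2$ is nonpositive. After integrating by parts and dividing by $r\eps$, this reads
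\begin{multline}\label{var}
\frac12\iint_{x\ne y}K(x-y)(v(x)-v(y))^2\,d\mu(x)\,d\mu(y)\\
\le2\iint K(x-y)v(x)u(y)\,d\mu(x)\,dy+\iint K(x-y)u(x)u(y)\,dx\,dy .
\end{multline}

Let $a=\mu(I)$ and $b=\int v^2d\mu>0$. Since $1-F(U)$ has law $\mu$, we have $\int u^2=b$, and the set $\{u\ne0\}$ has measure at most $a$. Since $K\ge1$ on $[-1,1]$, the left-hand side of (\ref{var}) is at least $(1-a)b$. By Cauchy--Schwarz, the first term on the right is at most $2d^{\eps-1}ab$. By $2u(x)u(y)\le u(x)^2+u(y)^2$, the second is at most $2a^\eps b/\eps$. So $a$ stays bounded away from $0$ as $I$ shrinks to $x_0$, and $m=\mu(\{x_0\})>0$.

In this limit $v\to\mathbf 1_{\{x_0\}}$ and $u\to\mathbf 1_E$ pointwise, and $|E|=\mu^*(\{x_0\})=m$. Apply Fatou's lemma on the left of (\ref{var}) and dominated convergence on the right. Since $\iint_{E\times E}K=2m^r/(r\eps)$, division by $m$ gives (\ref{second}).

Finally, $E$ lies on one side of $x_0$, so $\int_EK(x_0-y)\,dy\le m^\eps/\eps$. Then (\ref{second}) gives $1-m\le4m^\eps/\eps$, whence $m\ge m_0$.
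\end{proof}

\subsection{Separation of corners}

We now know that $\Pi$ consists of finitely many maximal horizontal and vertical segments, which we call \emph{sides}. A \emph{corner} is a point where two sides meet. A side of length $m$ occupies a parameter interval of length $m/2$. Put $\rho(s)=\operatorname{dist}(s,\{0,\frac12,1\})$.

\begin{defi}
Consider a corner with parameter $s$, whose vertical side has length $m$ and whose horizontal side has length $g$. It is regular if $\max(m,g)\le\rho(s)$.
\end{defi}

\begin{lemma}\label{corner}
There is an absolute constant $c_1>0$ such that, for small $\eps$, every regular corner satisfies
$$m^\eps+g^\eps\ge2\big(c_1h\sigma(s)\big)^\eps .$$
\end{lemma}

\begin{proof}
Let the corner be $(x_0,y_0)$. All points of its two sides have parameter at distance at least $\rho(s)/2$ from $\{0,\frac12,1\}$. In particular $x_0\notin\{0,c,1\}$. The set $E$ in (\ref{second}) consists of numbers $1-y$ with $(x_0,y)\in\Pi$, and these satisfy $|x_0-(1-y)|\ge\rho(s)\ge m$. Hence $\int_EK(x_0-y)\,dy\le m^\eps$.

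The same reasoning applies to the reflected corner, whose vertical side has length $g$. Let $\Pi'$ be the path with both sides of our corner removed, and write $\xi=|x-x_0|$, $\upsilon=|y-y_0|$. Adding the two instances of (\ref{second}), we get
\begin{equation}\label{both}
\eps\int_{\Pi'}\big(\xi^{\eps-1}|d\upsilon|+\upsilon^{\eps-1}|d\xi|\big)\le2(1+\eps)(m^\eps+g^\eps).
\end{equation}
Consider the power mean
$$M=\Big(\frac{\xi^{2-\eps}+\upsilon^{2-\eps}}2\Big)^{1/(2-\eps)}\ge\frac{\xi+\upsilon}2\ge\sqrt{\xi\upsilon}.$$
It satisfies $\partial_\xi(2M^\eps)=\eps M^{2\eps-2}\xi^{1-\eps}\le\eps\upsilon^{\eps-1}$, and likewise $\partial_\upsilon(2M^\eps)\le\eps\xi^{\eps-1}$.

Along each of the two arcs of $\Pi'$, both $\xi$ and $\upsilon$ are nondecreasing as we move away from the corner. So the left-hand side of (\ref{both}) is at least the total increment of $2M^\eps$ along these arcs. At their near ends $M$ is at most $m$ and $g$. At their far ends $M$ is at least $s$ and $1-s$. Therefore
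$$(2+\eps)(m^\eps+g^\eps)\ge s^\eps+(1-s)^\eps\ge2\sigma(s)^\eps .$$
By (\ref{h}), $(2+\eps)^{-1/\eps}\ge e^{-1/2}2^{-1/\eps}\ge c_1h$ for small $\eps$.
\end{proof}

\noindent Let $N(B)$ be the number of atoms of $\mu$ in $B$.

\begin{lemma}\label{count}
There are $O(\eps^{-2})$ irregular corners. Moreover, there is an absolute constant $C$ such that every interval $B\subset[0,1]$ satisfies
$$\limsup hN(B)\le C\int_B\frac{dx}{\sigma(x)} .$$
\end{lemma}

\begin{proof}
By Proposition \ref{finite} and symmetry, every side that avoids the parameters $0,\frac12,1$ has length at least $m_0$. So only $O(1)$ corners have $\rho(s)\le m_0$. An irregular corner with $t<\rho(s)\le2t$ is an endpoint of a side longer than $t$, so there are $O(1)$ such corners, uniformly in $t$. Summing over dyadic $t$ gives $O(\log(1/m_0))=O(\eps^{-2})$.

By Lemma \ref{corner}, the longer side at a regular corner has length at least $c_1h\sigma(s)$. On its parameter interval we have $\sigma\le\frac32\sigma(s)$, so the integral of $1/\sigma$ over that interval is at least $c_1h/3$. Each side serves at most two corners, and at most two sides cross the ends of a given parameter interval $B$. So the number of corners with parameter in $B$ is at most
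$$\frac6{c_1h}\int_B\frac{ds}{\sigma(s)}+O(\eps^{-2}).$$
Every atom is the abscissa of a corner, and $|x-s|\le\|D\|_\infty\to0$ on $\Pi$. Since $h\eps^{-2}\to0$, the claim follows.
\end{proof}

\subsection{The exact constant}

\begin{proof}[Proof of Theorem \ref{atoms}]
Existence and finite support were shown in Propositions \ref{conj} and \ref{finite}. Fix a nondegenerate compact interval $B\subset(0,1)$ and put $\sigma_B=\min_B\sigma$. In this proof, $i$ runs over the indices with $Z_i\subset B$. For these, $\sigma_Bh\le\ell_i\le h$.

\medskip\noindent\emph{Lower bound.} Let $E$ run over the components of $Z_i\setminus\supp\mu$. On $E$ the function $\chi_iD=D$ is affine with slope $-1$. So is its moving average over windows of length $\ell_i$, on an interval of length $(|E|-\ell_i)_+$. By part 3 of Lemma \ref{magic} and Plancherel's theorem,
$$R_i\ge c_0\big\|\ell_i^{-1}\mathbf 1_{[0,\ell_i]}*(\chi_iD)\big\|_2^2\ge\frac{c_0}{12}\sum_E(|E|-\ell_i)_+^3 .$$
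There are at most $N_r+p$ components in all, and $\limsup hN_r\le C\pi$ by Lemma \ref{count}. H\"older's inequality gives
$$\limsup\sum_i\sum_E(|E|-\ell_i)_+\le C'\eta_p^{1/3},$$
where $C'$ is absolute. On the other hand,
$$|Z_i|\le(N(Z_i)+1)\,\ell_i+\sum_E(|E|-\ell_i)_+ .$$
Divide by $\sigma_i$ and sum over $i$. Letting $\eps\to0$ and then $p\to\infty$, we obtain from Corollary \ref{defect}
\begin{equation}\label{Nlow}
\liminf hN(B)\ge\int_B\frac{dx}{\sigma(x)} .
\end{equation}

\medskip\noindent\emph{Upper bound.} Fix $\theta\in(0,1)$. Consider the pairs of consecutive atoms that lie in a common $Z_i$. Denote their distance by $g$ and their masses by $m,m'$. We first count three kinds of pairs.
\begin{itemize}
\item Those with $g\ge(1-\theta)\ell_i$ number at most $\sum_i\frac{|Z_i|}{(1-\theta)h\sigma_i}\le\frac\pi{(1-\theta)h}$, since $\int_0^1dx/\sigma=\pi$.
\item Those with $\max(m,m')>h/\theta$ number at most $2\theta/h$.
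\item Those whose connecting horizontal side has an irregular corner number $O(\eps^{-2})$.
\end{itemize}
For any other pair, $g$, $m$ and $m'$ are all at most $h/\theta$. By Lemma \ref{corner}, for small $\eps$ each of them is then at least
$$h\big(2(c_1\sigma_B)^\eps-\theta^{-\eps}\big)^{1/\eps}=h\big((c_1\sigma_B)^2\theta+o(1)\big).$$
So $g/\ell_i$ stays in a compact subset of $(0,1)$, on which $f$ is positive. Such a pair contributes at least $mm'\ell_if(g/\ell_i)\ge c_2h^3$ to $P_i$, where $c_2>0$ depends on $B$ and $\theta$ but not on $p$. Hence there are at most $(\eta_p+o(1))/(c_2h)$ of these pairs.

The atoms outside $\bigcup_iZ_i$ lie in finitely many intervals, to which Lemma \ref{count} applies. Altogether,
$$\limsup hN_r\le\frac\pi{1-\theta}+2\theta+\frac{\eta_p}{c_2}+C\int_{[0,1]\setminus\bigcup_iZ_i}\frac{dx}{\sigma(x)} .$$
Let $p\to\infty$, then $\theta\to0$, and then $B\uparrow(0,1)$. This gives $\limsup hN_r\le\pi$.

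\medskip Together with (\ref{Nlow}), we get $hN_r\to\pi$, and (\ref{h}) gives the stated asymptotics. Moreover, $\liminf N(B)/N_r\ge\frac1\pi\int_Bdx/\sigma$ for every compact interval $B\subset(0,1)$. This implies weak convergence to the arcsine law.
\end{proof}

\noindent We finish by returning to total irregularity.

\begin{coro}
For $1<r<2$, let $G_{n,r}$ maximise $\irr$ among graphs of order $n$, and let $d(n,r)$ be the number of its distinct degrees. As $r\downarrow1$,
$$\liminf_{n\to\infty}d(n,r)\ \ge\ \Big(\frac{\pi\sqrt e}{\mathsf A^{12}}-o(1)\Big)\,2^{1/(r-1)}.$$
\end{coro}

\begin{proof}
Fix $r$ and take a subsequence realising the lower limit. Pass to a further subsequence along which the laws $\mu_{G_{n,r}}$ and their self-conjugate majorants from Proposition \ref{conj} converge, say to $\nu\preceq\bar\nu$. By Proposition \ref{graphs}, $J_r(\nu)=\Lambda(r)\ge J_r(\bar\nu)$. So $\nu=\bar\nu$, and this law is a maximiser. A weak limit of laws supported on at most $d$ points is supported on at most $d$ points. The claim now follows from Theorem \ref{atoms}.
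\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ABD} H. Abdo, S. Brandt, D. Dimitrov, The total irregularity of a graph, \emph{Discrete Math. Theor. Comput. Sci.} 16 (2014).

\bibitem{BCLR} D. Balagu\'e, J. A. Carrillo, T. Laurent, G. Raoul, Dimensionality of local minimizers of the interaction energy, \emph{Arch. Ration. Mech. Anal.} 209 (2013).

\bibitem{BC} M. Behzad, G. Chartrand, No graph is perfect, \emph{Amer. Math. Monthly} 74 (1967).

\bibitem{Bell} F. K. Bell, A note on the irregularity of graphs, \emph{Linear Algebra Appl.} 161 (1992).

\bibitem{BP} K. Burdzy, J. Pitman, Bounds on the probability of radically different opinions, \emph{Electron. Commun. Probab.} 25 (2020).

\bibitem{CV} E. Carneiro, J. D. Vaaler, Some extremal functions in Fourier analysis II, \emph{Trans. Amer. Math. Soc.} 362 (2010).

\bibitem{C} S. Cichomski, Maximal spread of coherent distributions: a geometric and combinatorial perspective, arXiv:2007.08022.

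\bibitem{CP} S. Cichomski, F. Petrov, A combinatorial proof of the Burdzy--Pitman conjecture, arXiv:2204.07219.

\bibitem{CK} H. Cohn, A. Kumar, Universally optimal distribution of points on spheres, \emph{J. Amer. Math. Soc.} 20 (2007).

\bibitem{CFKS} H. L. Cycon, R. G. Froese, W. Kirsch, B. Simon, \emph{Schr\"odinger Operators}, Springer, 1987.

\bibitem{DPPS} L. De Luca, G. Pini, M. Ponsiglione, F. Santilli, Periodic ground states for a one-parameter family of nonlocal energies on the real line, arXiv:2607.29663.

\bibitem{Ed} R. Edwin, Distribution of points on the real line under a class of repulsive potentials, arXiv:2405.11428.

\bibitem{ECRS} P. Erd\H{o}s, G. Chen, C. C. Rousseau, R. H. Schelp, Ramsey problems involving degrees in edge-colored complete graphs of vertices belonging to monochromatic subgraphs, \emph{European J. Combin.} 14 (1993).

\bibitem{FDKS} S. Filipovski, D. Dimitrov, M. Knor, R. \v{S}krekovski, Some results on $\sigma_t$-irregularity, arXiv:2411.04881.

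\bibitem{HST} K. He, F. Sandomirskiy, O. Tamuz, Private private information, arXiv:2112.14356.

\bibitem{KSFD} M. Knor, R. \v{S}krekovski, S. Filipovski, D. Dimitrov, Extremizing antiregular graphs by modifying total $\sigma$-irregularity, arXiv:2411.01530.

\bibitem{K} E. Kravchenko, Coherent distributions: Hilbert space approach and duality, arXiv:2405.04375.

\bibitem{L} G. G. Lorentz, A problem of plane measure, \emph{Amer. J. Math.} 71 (1949).

\bibitem{O} S. Onishchenko, Maximum spread of vertex degrees in a simple graph, arXiv:2608.27537.

\bibitem{SS} E. Sandier, S. Serfaty, 1D log gases and the renormalized energy: crystallization at vanishing temperature, arXiv:1303.2968.

\end{thebibliography}
\end{document}
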